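# The Limit of an Inertial Split Equality Algorithm with Critically Short Means of Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine what the split equality algorithm of Mewomo, Ogwo and Alakoya computes when its averaging times $t_n$ and anchor weights $\alpha_n$ satisfy $\alpha_n/t_n^2\to\kappa\in(0,\infty)$. We study the algorithm with zero bifunctions and zero cost operators, constant coupling and relaxation parameters, and a common sequence $\{t_n\}$ of bounded variation. We assume that a Kuhn–Tucker point exists, which is the case whenever the problem is solvable. For arbitrary nonexpansive semigroups on real Hilbert spaces and arbitrary closed convex constraints, we prove that the iterates converge strongly. The limit need not solve the original problem. It is the primal part of the unique solution of a variational inequality on a Kuhn–Tucker set in which the multiplier of the semigroup is a *path*. We also characterize when the limit is the intended solution. Examples show that ordinary multipliers predict the wrong limit for nonsmooth semigroups, and that adding an equilibrium step can destroy convergence.

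**Keywords** Split equality problems · Nonexpansive semigroup · Maximal monotone operator · Kuhn–Tucker set · Variational inequalities

**Mathematics Subject Classification (2020)** 47H20 · 47H05 · 47J25 · 49J40

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2,\mathcal H_3$ be real Hilbert spaces, and let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be nonempty closed convex sets. For $i=1,2$, let $\mathcal F_i:\mathcal H_i\to\mathcal H_3$ be bounded and linear, and let $\{T_i(s):s\ge0\}$ be a strongly continuous nonexpansive semigroup on $\mathcal H_i$. On $\mathcal H=\mathcal H_1\times\mathcal H_2$ put
$$S=\mathcal C\times\mathcal Q,\qquad G(x,y)=\mathcal F_1x-\mathcal F_2y,\qquad T(s)(x,y)=(T_1(s)x,T_2(s)y).$$
The *split equality fixed point problem* for these data (compare [12]) asks for a point of
$$\Gamma=\{p\in S:\ Gp=0,\ T(s)p=p\ \text{ for all } s\ge0\}.$$

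Shimizu and Takahashi [14] approximated fixed points of a semigroup by combining an anchor of weight $\alpha_n$ with the means $\frac1{t_n}\int_0^{t_n}T(s)v\,ds$, where $t_n\to\infty$. Suzuki [15] showed that short times can also be used: his implicit scheme, based on $T(t_n)$, converges when $t_n\to0$ and $\alpha_n/t_n\to0$.

Recently, Mewomo, Ogwo and Alakoya [11] placed the integral means in an inertial split equality algorithm, which also has equilibrium and variational inequality steps. Their Theorem 4.6 asserts convergence to the solution of least norm for *any* positive times $t_n$. Some restriction is needed, since step (4.27) of their proof uses an ergodic lemma for $t_n\to\infty$. Example 5.1 below satisfies their hypotheses and converges to a point that is not a solution. This suggests the following question.

> When the means are too short to enforce the fixed point constraint, does the algorithm still converge, and which problem does it solve?

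To first order in $t_n$, the algorithm is a splitting method for a sum of monotone operators. Passty [13] proved ergodic convergence of resolvent splitting to a zero of the sum, for steps that are square summable but not summable. First order information does not say which zero is selected, and selection can fail. For instance, the cycles of under-relaxed compositions converge under additional hypotheses [2], but not in general [6]. We study the scale $\alpha_n\sim\kappa t_n^2$, at which the second order splitting error competes with the anchor.

The closest result that we know is in the preprint [16]. It studies thresholds for viscosity iterations with vanishing resolvent parameters, and its Section 6 identifies the limit at the quadratic scale for a linear model. For smooth vector fields, second order bias is also familiar from backward error analysis [3]. We therefore claim neither the scale nor the existence of a bias as new. Our contribution is to prove convergence, and to identify the limit, for nonlinear and nonsmooth semigroups, where no second order expansion is available.

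We consider the algorithm of [11] with zero bifunctions and zero cost operators. Under Assumption 3.1 (constant coupling and relaxation parameters, times of bounded variation, $\alpha_n/t_n^2\to\kappa\in(0,\infty)$, and existence of a Kuhn–Tucker point), we obtain the following.

(i) The iterates converge strongly. The generator may be nonlinear, multivalued and unbounded, and the range of $G$ need not be closed.

(ii) The limit is characterized by the variational inequality (3.5), whose multipliers include a path in $L^2(0,1;\mathcal H)$. The rescaled residuals and the rescaled orbits converge to these multipliers in mean square.

(iii) The limit belongs to $\Gamma$ exactly when the least-norm point of the closure of the primal Kuhn–Tucker set does.

(iv) Paths cannot be replaced by vectors (Example 5.2), and the restriction on the bifunctions cannot simply be dropped (Example 5.3).

Section 2 contains the tools on paths. Section 3 states the method and its limit problem, and Section 4 proves convergence. Examples are given in Section 5 and concluding remarks in Section 6.

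## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_D$ for the projection onto a closed convex set $D$. The normal cone operator of $S$ is denoted by $\mathcal N$; it is maximal monotone.

**Lemma 2.1** ([9]; [5, Chapters III and IV]) *There is a maximal monotone operator $M$ on $\mathcal H$, with dense domain, such that for each $v\in\operatorname{dom}M$ the orbit $u(s)=T(s)v$ is Lipschitz and satisfies $-\dot u(s)\in Mu(s)$ almost everywhere. The common fixed point set of the semigroup is $M^{-1}0$.*

**Lemma 2.2** *Let $E$ be a maximal monotone operator on $\mathcal H$.*

(i) *If $(p,m),(p',m')\in\operatorname{gra}E$ and $\langle m-m',p-p'\rangle=0$, then the segment joining these pairs lies in $\operatorname{gra}E$.*

(ii) *If $\langle m-a,p-u\rangle\ge-c$ for all $(u,a)\in\operatorname{gra}E$, then $c\ge0$. If $c=0$, then $m\in Ep$.*

*Proof* (i) For $(u,a)\in\operatorname{gra}E$, the function $(q,b)\mapsto\langle b-a,q-u\rangle$ is affine on the segment and nonnegative at its ends. Maximality gives the claim.

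(ii) By Minty's theorem there is $(u,a)\in\operatorname{gra}E$ with $u+a=p+m$. Then $c\ge\|p-u\|^2$. The last assertion is maximality. □

Let $L=L^2(0,1;\mathcal H)$, and write $\overline W=\int_0^1W(s)\,ds$ for $W\in L$. Let $\Lambda$ be the set of Lipschitz functions $\varphi\ge0$ on $[0,1]$ with $\varphi(1)=0$ and $\int_0^1\varphi=1$. Put
$$W[\varphi]=-\int_0^1\dot\varphi(s)W(s)\,ds .$$
For $\varphi_0(s)=2(1-s)$ we have $W[\varphi_0]=2\overline W$. Each $\varphi\in\Lambda$ is bounded by a multiple of $\varphi_0$. Hence there are $\theta\in(0,1)$ and $\psi\in\Lambda$ with $\varphi_0=\theta\varphi+(1-\theta)\psi$, and so
$$2\overline W=\theta W[\varphi]+(1-\theta)W[\psi]\qquad\text{for all }W\in L.\tag{2.1}$$

**Definition 2.3** Let $D\subset\mathcal H$ be closed and convex. We call $W\in L$ a *$D$-path* if $W[\varphi]\in D$ for all $\varphi\in\Lambda$. We call $W\in L$ *regular* if it is locally absolutely continuous on $[0,1)$, $W(0)=0$ and $(1-s)\dot W\in L$.

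**Lemma 2.4**

(i) *If $Y\in L$ is locally absolutely continuous on $[0,1)$ and $(1-s)\dot Y\in L$, then for $\varphi\in\Lambda$,*
$$\int_0^1(1-s)\langle Y,\dot Y\rangle\,ds=\tfrac12\|Y\|_L^2-\tfrac12\|Y(0)\|^2,\qquad \int_0^1\varphi\dot Y\,ds=Y[\varphi]-\varphi(0)Y(0).$$

(ii) *If $W$ is a $D$-path and $0<r<s<1$ are Lebesgue points of $W$, then $W(s)/s$ and $(W(s)-W(r))/(s-r)$ belong to $D$.*

(iii) *A regular $W$ is a $D$-path if and only if $\dot W\in D$ almost everywhere. If $D$ is bounded, every $D$-path is regular.*

*Proof* (i) The function $(1-s)\|Y(s)\|^2$ has an integrable derivative, so it has a limit at $s=1$. This limit is zero because $Y\in L$. Both formulas now follow by integration by parts.

(ii) Use trapezoidal functions in $\Lambda$ that approach the normalized indicators of $[0,s]$ and $[r,s]$.

(iii) The equivalence follows from (i) and (ii). If $D$ is bounded, then (ii) gives $W$ a Lipschitz representative with $W(0)=0$. □

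The next lemma is needed because the sets $Mp$ may be unbounded.

**Lemma 2.5** *Let $W$ be an $Mp$-path and let $\varepsilon>0$. There is a regular $Mp$-path $V$ such that $\overline V=\overline W$ and*
$$\int_0^1(1-s)\langle W,\dot V\rangle\,ds<\tfrac12\|W\|_L^2+\varepsilon .$$

*Proof* Put $D=Mp$. For an integer $k\ge2$ define
$$Y_k(s)=\frac{k}{(1-s)^k}\int_s^1(1-r)^{k-1}W(r)\,dr=k\int_0^1\rho^{k-1}W\big(1-\rho(1-s)\big)\,d\rho,\qquad c_k=Y_k(0).$$
The dilation in the last integral has norm at most $\rho^{-1/2}$ on $L$, and it tends strongly to the identity as $\rho\to1$. Hence $Y_k\to W$ in $L$. Moreover,
$$(1-s)\dot Y_k=k(Y_k-W).\tag{2.2}$$

The test function $(k+1)(1-s)^k$ shows that $(k+1)c_k\in D$. For almost every $s$,
$$\dot Y_k(s)=\int_s^1\frac{k^2(1-r)^{k-1}(r-s)}{(1-s)^{k+1}}\cdot\frac{W(r)-W(s)}{r-s}\,dr .$$
The weight has integral $k/(k+1)$, so Lemma 2.4(ii) gives $\frac{k+1}k\dot Y_k(s)\in D$. Set
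$$V_k(s)=\frac{k-1}{k}\big(Y_k(s)-c_k\big)+2sc_k .$$
Then $V_k$ is regular, and
$$\dot V_k=\frac{k-1}{k+1}\Big(\frac{k+1}k\dot Y_k\Big)+\frac2{k+1}\big((k+1)c_k\big)\in D .$$
Integrating (2.2) gives $\overline{Y_k}-c_k=k(\overline{Y_k}-\overline W)$. Equivalently, $(k-1)(\overline{Y_k}-c_k)=k(\overline W-c_k)$, and therefore $\overline{V_k}=\overline W$.

By (2.2) we have $\langle W,\dot Y_k\rangle\le\langle Y_k,\dot Y_k\rangle$. With $h=\int_0^1(1-s)W\,ds$, Lemma 2.4(i) now yields
$$\int_0^1(1-s)\langle W,\dot V_k\rangle\,ds\le\tfrac12\|Y_k\|_L^2-\tfrac14\|c_k\|^2+2\langle c_k,h\rangle .\tag{2.3}$$
Given $\delta>0$, density of $\operatorname{dom}M$ provides $(u,a)\in\operatorname{gra}M$ with $\|u-p-h\|\le\delta$. By monotonicity, $(k+1)\langle c_k,u-p\rangle\le\langle a,u-p\rangle$. Since $2\delta\|c_k\|-\frac14\|c_k\|^2\le4\delta^2$, the right side of (2.3) is at most
$$\tfrac12\|Y_k\|_L^2+4\delta^2+\frac{2\langle a,u-p\rangle}{k+1}.$$
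Choose first $\delta$ small and then $k$ large. □

## 3 The Method

Define the *primal Kuhn–Tucker set*
$$Z=\{p\in\mathcal H:\ Gp=0,\ \ 0\in Mp+\mathcal Np+\operatorname{ran}G^*\}.$$
It contains $\Gamma$.

**Assumption 3.1**

(a) $Z\neq\emptyset$.

(b) $0<\beta<1$, $\eta>0$ and $\eta\|G\|^2<2$.

(c) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(d) $t_n>0$, $\sum|t_{n+1}-t_n|<\infty$ and $\alpha_n/t_n^2\to\kappa\in(0,\infty)$.

(e) $\{e_n\}\subset\mathcal H$ and $\|e_n\|/\alpha_n\to0$.

**Algorithm 3.2** *Choose $z_1=(x_1,y_1)\in\mathcal H$. For $n\ge1$ compute:*

**Step 1:** $w_n=(1-\alpha_n)(z_n+e_n)$.

**Step 2:** $v_n=P_S(w_n-\eta G^*Gw_n)$.

**Step 3:** $\displaystyle z_{n+1}=(1-\beta)v_n+\frac{\beta}{t_n}\int_0^{t_n}T(s)v_n\,ds$.

**Remark 3.3** In [11, Algorithm 3.2], take $A=B=0$, $\Phi_1=\Phi_2=0$, $\beta_n=\gamma_n=\beta$, $t_{n,1}=t_{n,2}=t_n$ and $\eta_n=\eta$. By (b), this $\eta$ obeys the step size rule there. One obtains the algorithm above, with the inertial term $e_n=(\theta_n(x_n-x_{n-1}),\tau_n(y_n-y_{n-1}))$, which satisfies (e) by construction. The bounded variation condition in (d) holds for every decreasing sequence $\{t_n\}$.

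We now describe the limit problem. Let $\mathbb H=\mathcal H\times\mathcal H_3\times\mathcal H\times L$. For $X=(p,\lambda,\nu,W)\in\mathbb H$ put
$$R(X)=G^*\lambda+\nu+\beta\overline W .$$

**Definition 3.4** The *Kuhn–Tucker set with path multipliers* is
$$\mathcal K=\{X\in\mathbb H:\ Gp=0,\ \ \nu\in\mathcal Np,\ \ W\text{ is an }Mp\text{-path},\ \ R(X)=0\}.$$
We denote by $\mathcal K_0$ the set of its elements for which $W$ is regular.

Ordinary multipliers $m\in Mp$ correspond to the linear paths $W(s)=sm$. Since also $2\overline W\in Mp$ for every $Mp$-path, the projections of $\mathcal K$ and $\mathcal K_0$ on the first factor both equal $Z$.

For $X,X'\in\mathbb H$ with $W'$ regular, define
$$\mathcal E(X)=\kappa\|p\|^2+\frac1\eta\|\lambda\|^2-\frac12\|G^*\lambda\|^2+\frac12\|\nu\|^2+\frac\beta2\|W\|_L^2-\frac{\beta^2}2\|\overline W\|^2,\tag{3.1}$$
$$\mathcal B(X,X')=\kappa\langle p,p'\rangle+\frac1\eta\langle\lambda,\lambda'\rangle-\langle G^*\lambda+\nu,G^*\lambda'\rangle+\beta\int_0^1(1-s)\langle W,\dot W'\rangle\,ds,\tag{3.2}$$
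and put $f(X,X')=\mathcal E(X)-\mathcal B(X,X')$. By (b), $\mathcal E$ is the square of an equivalent Hilbert norm on $\mathbb H$. For fixed $X'$, the functional $\mathcal B(\cdot,X')$ is linear and bounded.

If $R(X)=0$, substituting $\beta\overline W=-G^*\lambda-\nu$ in (3.1) gives
$$\mathcal E(X)=\kappa\|p\|^2+\frac1\eta\|\lambda\|^2-\langle G^*\lambda+\nu,G^*\lambda\rangle+\frac\beta2\|W\|_L^2 .\tag{3.3}$$
If $W$ is also regular, this equals $\mathcal B(X,X)$ by Lemma 2.4(i). Consequently,
$$f(X,X)=0,\qquad f(X,X')+f(X',X)=\mathcal E(X-X')\qquad(X,X'\in\mathcal K_0).\tag{3.4}$$

The limit problem is:
$$\text{Find }X\in\mathcal K\text{ such that }\ \mathcal E(X)\le\mathcal B(X,X')\quad\text{for all }X'\in\mathcal K_0.\tag{3.5}$$

**Remark 3.5** Suppose that $Mp$ is bounded for each $p\in Z$, as is the case when $M$ is single-valued or $\dim\mathcal H<\infty$. Then $\mathcal K=\mathcal K_0$, and (3.5) is the variational inequality $\mathcal B(X,X'-X)\ge0$ for all $X'\in\mathcal K$. In general, (3.5) is a weak formulation of the kind used for evolution inequalities by Lions and Stampacchia [10].

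## 4 Convergence Analysis

Assumption 3.1 is in force throughout this section. The first lemma adapts the known convexity of ordinary Kuhn–Tucker sets [1, 7].

**Lemma 4.1** *The sets $\mathcal K$, $\mathcal K_0$ and $Z$ are nonempty and convex, and $\mathcal K$ is closed.*

*Proof* Nonemptiness follows from (a), and closedness from that of the graphs of $M$ and $\mathcal N$. Let $X,X'\in\mathcal K$ and $\varphi\in\Lambda$. By (2.1), the identity $\langle R(X-X'),p-p'\rangle=0$ reads
$$\langle\nu-\nu',p-p'\rangle+\frac{\beta\theta}2\big\langle(W-W')[\varphi],p-p'\big\rangle+\frac{\beta(1-\theta)}2\big\langle(W-W')[\psi],p-p'\big\rangle=0 .$$
The three terms are nonnegative, so each vanishes. Lemma 2.2(i) shows that $\mathcal K$ is convex. Convexity of $\mathcal K_0$ and $Z$ follows. □

**Lemma 4.2** *Problem (3.5) has a unique solution $X^*$. Moreover, there are points $X^\varepsilon\in\mathcal K_0$, $\varepsilon>0$, such that $X^\varepsilon\to X^*$ as $\varepsilon\to0$ and*
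$$f(X,X^\varepsilon)\ge(1-\theta)\,\mathcal E(X-X^\varepsilon)-\varepsilon/\theta\qquad(X\in\mathcal K,\ 0<\theta<1).\tag{4.1}$$

*Proof* Fix $\varepsilon>0$. For $X'\in\mathcal K_0$, the set $\{X\in\mathcal K:f(X,X')\le-\varepsilon\}$ is closed, convex and bounded, hence weakly compact. These sets have empty intersection. Indeed, given $X\in\mathcal K$, take $V$ from Lemma 2.5 and put $X'=(p,\lambda,\nu,V)\in\mathcal K_0$. By (3.3),
$$f(X,X')=\beta\Big(\tfrac12\|W\|_L^2-\int_0^1(1-s)\langle W,\dot V\rangle\,ds\Big)>-\varepsilon .$$
Thus finitely many of the sets, corresponding to $X'_1,\dots,X'_m$, already have empty intersection.

We use the separation argument of [8]. The set of $a\in\mathbb R^m$ for which some $X\in\mathcal K$ satisfies $a_i>f(X,X_i')+\varepsilon$ for all $i$ is convex and upward closed, and it omits $0$. Hence there are $\mu_i\ge0$ with sum $1$ such that $\sum\mu_if(X,X_i')\ge-\varepsilon$ on $\mathcal K$. Put $X^\varepsilon=\sum\mu_iX_i'$. Since $f$ is affine in its second argument, $f(\cdot,X^\varepsilon)\ge-\varepsilon$ on $\mathcal K$. Therefore
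$$-\varepsilon\le f\big(\theta X+(1-\theta)X^\varepsilon,X^\varepsilon\big)=\theta f(X,X^\varepsilon)-\theta(1-\theta)\mathcal E(X-X^\varepsilon),$$
which is (4.1).

By (3.4) and (4.1) with $\theta=\frac14$,
$$\mathcal E(X^\varepsilon-X^\delta)\ge\tfrac32\mathcal E(X^\varepsilon-X^\delta)-4(\varepsilon+\delta).$$
So $\mathcal E(X^\varepsilon-X^\delta)\le8(\varepsilon+\delta)$, and $X^\varepsilon$ converges to some $X^*\in\mathcal K$. For $X'\in\mathcal K_0$, the same two relations give
$$f(X^\varepsilon,X')\le\theta\,\mathcal E(X'-X^\varepsilon)+\varepsilon/\theta .$$
Letting $\varepsilon\to0$ and then $\theta\to0$ shows that $X^*$ solves (3.5). Finally, any solution $X$ satisfies $\frac34\mathcal E(X-X^\varepsilon)\le4\varepsilon$ by (4.1), so $X=X^*$. □

We attach to the algorithm the points $X_n=(w_n,\lambda_n,\nu_n,W_n)\in\mathbb H$, where
$$\lambda_n=\frac{\eta\,Gw_n}{t_n},\qquad \nu_n=\frac{w_n-\eta G^*Gw_n-v_n}{t_n},\qquad W_n(s)=\frac{v_n-T(t_ns)v_n}{t_n}.\tag{4.2}$$
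Then
$$\nu_n\in\mathcal Nv_n,\qquad v_n=w_n-t_n(G^*\lambda_n+\nu_n),\qquad z_{n+1}=v_n-\beta t_n\overline{W_n}=w_n-t_nR(X_n).\tag{4.3}$$

**Lemma 4.3** *The sequences $\{z_n\}$ and $\{w_n\}$ are bounded, and $\|z_n-w_n\|=O(t_n^2)$. For each $X=(p,\lambda,\nu,W)\in\mathcal K_0$, the numbers $d_n=\frac12\|z_n-p\|^2$ satisfy*
$$d_{n+1}\le d_n-t_n^2f(X_n,X)+o(t_n^2).\tag{4.4}$$

*Proof* Write $t,w,v$ for $t_n,w_n,v_n$, and let $q=w-tG^*\lambda_n=v+t\nu_n$. Since $Gp=0$ and $Gw=t\lambda_n/\eta$,
$$\tfrac12\|q-p\|^2=\tfrac12\|w-p\|^2-t^2\Big(\tfrac1\eta\|\lambda_n\|^2-\tfrac12\|G^*\lambda_n\|^2\Big).\tag{4.5}$$
Monotonicity of $\mathcal N$ gives
$$\tfrac12\|v-p\|^2\le\tfrac12\|q-p\|^2-t\langle\nu,v-p\rangle-\tfrac{t^2}2\|\nu_n\|^2.\tag{4.6}$$

Suppose first that $v\in\operatorname{dom}M$, and let $u(s)=T(ts)v=v-tW_n(s)$. Since $\dot W(s)\in Mp$, we have $\frac d{ds}\frac12\|u-p\|^2\le-t\langle\dot W,u-p\rangle$ almost everywhere. Thus, for $s<1$,
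$$-t\langle W_n(s),v-p\rangle+\tfrac{t^2}2\|W_n(s)\|^2\le-t\langle W(s),v-p\rangle+t^2\int_0^s\langle W_n,\dot W\rangle\,dr .$$
Both sides depend continuously on $v$, so this holds for every $v\in\mathcal H$. Integrating in $s$ and using (4.3), we get
$$\begin{aligned}d_{n+1}\le{}&\tfrac12\|v-p\|^2-\beta t\langle\overline W,v-p\rangle\\&-t^2\Big(\tfrac\beta2\|W_n\|_L^2-\tfrac{\beta^2}2\|\overline{W_n}\|^2-\beta\int_0^1(1-s)\langle W_n,\dot W\rangle\,ds\Big).\end{aligned}\tag{4.7}$$
Because $R(X)=0$, the first order terms of (4.6) and (4.7) add up to a second order term:
$$-t\langle\nu+\beta\overline W,v-p\rangle=t\langle\lambda,Gv\rangle=t^2\Big(\tfrac1\eta\langle\lambda_n,\lambda\rangle-\langle G^*\lambda_n+\nu_n,G^*\lambda\rangle\Big).$$
Adding (4.5)–(4.7) therefore gives
$$d_{n+1}\le\tfrac12\|w-p\|^2-t^2\big(f(X_n,X)-\kappa\langle w,w-p\rangle\big).$$

By Step 1 and (c)–(e), we have $z_n-w_n=t_n^2(\kappa w_n+\xi_n)$ with $\|\xi_n\|/(1+\|w_n\|)\to0$. Since $d_n\ge\frac12\|w_n-p\|^2+\langle z_n-w_n,w_n-p\rangle$, it follows that
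$$d_{n+1}\le d_n-t_n^2\big(f(X_n,X)+\langle\xi_n,w_n-p\rangle\big).\tag{4.8}$$
The form $\mathcal E$ is coercive and $d_n=O(1+\|w_n\|^2)$. So there are $c,C>0$ such that the bracket in (4.8) is at least $cd_n-C$ for large $n$. Hence eventually $d_{n+1}\le\max\{d_n,C/c\}$. This proves boundedness. It follows that $\xi_n\to0$, which gives the remaining assertions. □

After discarding finitely many indices, we may assume that $\kappa t_n^2<1$ for all $n$. Put $\pi_0=1$ and $\pi_n=\prod_{k\le n}(1-\kappa t_k^2)^{-1}$. Then $\pi_n-\pi_{n-1}=\kappa t_n^2\pi_n$ and $\pi_n\uparrow\infty$. For a scalar or vector sequence $\{a_n\}$ define
$$\mathsf A_N(a_n)=\frac{\kappa}{\pi_N-1}\sum_{n=1}^Nt_n^2\pi_na_n .$$
This is a convex combination in which the weight of each fixed index tends to zero as $N\to\infty$.

**Lemma 4.4**

(i) *If $\{b_n\}$ is bounded, then $\mathsf A_N\big((b_{n+1}-b_n)/t_n\big)\to0$.*

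(ii) *For $X\in\mathcal K_0$ and $d_n$ as in Lemma 4.3,*
$$\kappa d_{N+1}+\mathsf A_N\big(f(X_n,X)\big)\le\kappa\,\mathsf A_N(d_n)+o(1).\tag{4.9}$$

(iii) *$\mathsf A_N(\|X_n\|^2)$ is bounded, and $\mathsf A_N\big(t_n(1+\|X_n\|^2)\big)\to0$.*

*Proof* (i) By summation by parts, the norm of the average is at most
$$\frac{\kappa\sup_n\|b_n\|}{\pi_N-1}\Big(t_1\pi_1+t_N\pi_N+\sum_{n=2}^Nt_n(\pi_n-\pi_{n-1})+\sum_{n=2}^N\pi_{n-1}|t_n-t_{n-1}|\Big).$$
The first three terms in the bracket are $o(\pi_N)$, because $t_n\to0$ and $\pi_N\to\infty$. The last is $o(\pi_N)$ by (d) and dominated convergence.

(ii) Telescoping gives
$$\mathsf A_N\Big(\frac{d_{n+1}-d_n}{t_n^2}+\kappa d_n\Big)=\kappa\,\frac{\pi_Nd_{N+1}-d_1}{\pi_N-1}=\kappa d_{N+1}+o(1).$$
Now apply (4.4).

(iii) The first assertion follows from (4.9), the boundedness of $\{d_n\}$ and the coercivity of $\mathcal E$. The second then follows from $t_n\to0$. □

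The next lemma is an averaged argument in the spirit of the multi-operator demiclosedness principle of Bauschke [4].

**Lemma 4.5** *Every weak sequential cluster point of $\{\mathsf A_N(X_n)\}_{N\ge1}$ belongs to $\mathcal K$.*

*Proof* Let $\mathsf A_N(X_n)\rightharpoonup X=(p,\lambda,\nu,W)$ along a subsequence. All limits below are taken along it. We have $Gw_n=t_n\lambda_n/\eta$ and $\|v_n-w_n\|=O(t_n\|X_n\|)$. By Lemma 4.4(iii), it follows that $Gp=0$ and $\mathsf A_N(v_n)\rightharpoonup p$.

By (4.3) and Lemma 4.3,
$$R(X_n)=\frac{z_n-z_{n+1}}{t_n}+O(t_n),\qquad \langle R(X_n),w_n\rangle=\frac{\|z_n\|^2-\|z_{n+1}\|^2}{2t_n}+\frac{t_n}2\|R(X_n)\|^2+O(t_n).$$
Lemma 4.4 shows that $R(X)=0$ and $\mathsf A_N(\langle R(X_n),w_n\rangle)\to0$. Since $\langle G^*\lambda_n,w_n\rangle=t_n\|\lambda_n\|^2/\eta$, another use of Lemma 4.4(iii) gives
$$\mathsf A_N\big(\langle\nu_n+\beta\overline{W_n},v_n\rangle\big)\to0=\langle\nu+\beta\overline W,p\rangle.\tag{4.10}$$

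Fix $\varphi\in\Lambda$, and take $\theta,\psi$ from (2.1). Along a further subsequence, the following finite limits exist for $\chi\in\{\varphi,\psi\}$:
$$c_\chi=\lim\mathsf A_N\big(\langle W_n[\chi],v_n\rangle\big)-\langle W[\chi],p\rangle,\qquad c_S=\lim\mathsf A_N\big(\langle\nu_n,v_n\rangle\big)-\langle\nu,p\rangle .$$
By (4.10),
$$c_S+\tfrac\beta2\big(\theta c_\varphi+(1-\theta)c_\psi\big)=0.\tag{4.11}$$

Let $(u,a)\in\operatorname{gra}M$. If $v_n\in\operatorname{dom}M$, then $\dot W_n\in M(v_n-t_nW_n)$ almost everywhere, so $\langle\dot W_n-a,v_n-t_nW_n-u\rangle\ge0$. Multiplying by $\chi$ and integrating, we obtain
$$\langle W_n[\chi]-a,v_n-u\rangle\ge-t_n\int_0^1\Big(\tfrac12\dot\chi\|W_n\|^2+\chi\langle a,W_n\rangle\Big)ds .$$
By density, this holds for arbitrary $v_n$. The averages of the right side tend to zero by Lemma 4.4(iii). Hence
$$\langle W[\chi]-a,p-u\rangle\ge-c_\chi\qquad\text{for all }(u,a)\in\operatorname{gra}M .$$
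Likewise, $\nu_n\in\mathcal Nv_n$ gives $\langle\nu-a,p-u\rangle\ge-c_S$ for all $(u,a)\in\operatorname{gra}\mathcal N$.

By Lemma 2.2(ii), the numbers $c_S,c_\varphi,c_\psi$ are nonnegative, and by (4.11) they vanish. The same lemma then gives $\nu\in\mathcal Np$ and $W[\varphi]\in Mp$. Since $\varphi$ was arbitrary, $X\in\mathcal K$. □

We can now prove the main result.

**Theorem 4.6** *Let Assumption 3.1 hold, and let $X^*=(p_\kappa,\lambda^*,\nu^*,W^*)$ be the unique solution of (3.5). Then every sequence $\{z_n\}$ generated by Algorithm 3.2 converges strongly to $p_\kappa$. Moreover, the quantities (4.2) converge to the multipliers in the following sense:*
$$\sum_{n=m}^N\alpha_n\|X_n-X^*\|^2\to0\quad\text{whenever } N\ge m\to\infty\text{ and }\sum_{n=m}^N\alpha_n\text{ stays bounded.}$$

*Proof* Take $X^\varepsilon$ from Lemma 4.2, and let $p^\varepsilon$ be its first component. The function
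$$h(Y)=f(Y,X^\varepsilon)-\tfrac34\mathcal E(Y-X^\varepsilon)$$
is the sum of $\frac14\mathcal E(Y)$ and a continuous affine function. So it is convex and weakly lower semicontinuous on $\mathbb H$. By (4.1), $h\ge-4\varepsilon$ on $\mathcal K$. The averages $\mathsf A_N(X_n)$ are bounded, so Jensen's inequality and Lemma 4.5 give
$$\liminf_{N\to\infty}\mathsf A_N\big(h(X_n)\big)\ge\liminf_{N\to\infty}h\big(\mathsf A_N(X_n)\big)\ge-4\varepsilon .$$

Apply (4.9) with $X=X^\varepsilon$. Since $\kappa d_n\le\frac12\mathcal E(X_n-X^\varepsilon)+o(1)$, we obtain
$$\limsup_{N\to\infty}\Big(\frac\kappa2\|z_{N+1}-p^\varepsilon\|^2+\frac14\mathsf A_N\big(\mathcal E(X_n-X^\varepsilon)\big)\Big)\le4\varepsilon .$$
Let $\varepsilon\to0$. As $X^\varepsilon\to X^*$, this gives $z_n\to p_\kappa$ and $\mathsf A_N(\|X_n-X^*\|^2)\to0$.

On the ranges $m\le n\le N$ in the statement, $\pi_n/\pi_N$ is bounded away from zero. Together with $\alpha_n\sim\kappa t_n^2$, this proves the last assertion. □

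**Corollary 4.7** *Under Assumption 3.1, let $q$ be the point of least norm in the closure of $Z$, and keep $\beta,\eta$ fixed.*

(i) *$p_\kappa\in\Gamma$ if and only if $q\in\Gamma$. In that case $p_\kappa=q=P_\Gamma0$. In particular, whether the limit solves the problem does not depend on $\kappa$, $\beta$ or $\eta$.*

(ii) *$p_\kappa\to q$ as $\kappa\to\infty$.*

(iii) *If $\Gamma\ne\emptyset$, then $p_\kappa\to P_\Gamma0$ as $\kappa\to0$.*

*Proof* Note that $(p,0,0,0)\in\mathcal K$ exactly when $p\in\Gamma$, and that $\mathcal K$ does not depend on $\kappa$.

(i) If $p_\kappa\in\Gamma$, testing (3.5) with $(p_\kappa,0,0,0)$ gives $\mathcal E(X^*)\le\kappa\|p_\kappa\|^2$. So the multipliers vanish. Then (3.5) says that $\langle p_\kappa,p'-p_\kappa\rangle\ge0$ for all $p'\in Z$, that is, $p_\kappa=q$. Conversely, if $q\in\Gamma$, then $(q,0,0,0)$ solves (3.5), and $q=P_\Gamma0$ because $\Gamma\subset Z$.

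(ii) Fix $X'\in\mathcal K_0$. By coercivity, $f(X,X')-\kappa\langle p,p-p'\rangle$ is bounded below, uniformly in $X$ and $\kappa$. Hence $\langle p_\kappa,p_\kappa-p'\rangle\le C/\kappa$, and so $\limsup_{\kappa\to\infty}\|p_\kappa\|\le\|p'\|$. Taking the infimum over $p'\in Z$ gives $\limsup\|p_\kappa\|\le\|q\|$. Since $p_\kappa\in Z$, we have $\|p_\kappa-q\|^2\le\|p_\kappa\|^2-\|q\|^2\to0$.

(iii) Let $\hat p=P_\Gamma0$. Testing with $(\hat p,0,0,0)$ gives $\mathcal E(X^*)\le\kappa\langle p_\kappa,\hat p\rangle$. Thus $\|p_\kappa\|\le\|\hat p\|$, and the multipliers tend to zero as $\kappa\to0$. Since $\mathcal K$ is weakly closed, every weak cluster point of $p_\kappa$ lies in $\Gamma$, and hence equals $\hat p$. The norm bound makes the convergence strong. □

**Corollary 4.8** *In addition to Assumption 3.1, suppose that $S=\mathcal H$ and that $M$ is single-valued on $Z$. Then $(p_\kappa,\lambda^*)$ is the unique minimizer of*
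$$\kappa\|p\|^2+\frac1\eta\|\lambda\|^2+\Big(\frac\beta6-\frac{\beta^2}4\Big)\|Mp\|^2\qquad\text{subject to }\ p\in Z,\quad G^*\lambda=-\frac\beta2Mp .$$

*Proof* Every element of $\mathcal K$ has $\nu=0$ and $W(s)=sMp$. On the subspace where $\nu=0$, $W$ is linear and $R=0$, the form $\mathcal B$ is symmetric and its quadratic form is $\mathcal E$. So (3.5) is the optimality condition for minimizing $\mathcal E$ over $\mathcal K$. Formula (3.3) gives the stated expression. □

## 5 Examples

The limits in this section are computed exactly. We take $\mathcal H_1=\mathbb R^2$, $\mathcal H_2=\mathcal H_3=\mathbb R$ and $S=\mathcal H$, and we write points of $\mathcal H$ as $(a,b,y)$. The semigroup $T_i$ is generated by $-M_i$. The sequences $\{\alpha_n\}$ and $\{t_n\}$ satisfy Assumption 3.1(c) and (d).

**Example 5.1** Let $\sigma\ge0$ and
$$M_1(a,b)=(-b,\ a-1+\sigma b),\qquad M_2y=y,\qquad \mathcal F_1(a,b)=b,\qquad\mathcal F_2=0 .$$
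Then $\Gamma=\{(1,0,0)\}$ and $Z=\mathbb R\times\{0\}\times\{0\}$. For $0<\eta<2$, Corollary 4.8 leads to minimizing $\kappa a^2+c(\eta)(a-1)^2$, where
$$c(\eta)=\frac\beta6+\frac{\beta^2}4\Big(\frac1\eta-1\Big)>0 .$$
Therefore
$$z_n\to\Big(\frac{c(\eta)}{c(\eta)+\kappa},\,0,\,0\Big)\notin\Gamma .$$
These data satisfy [11, Assumption 3.1], so [11, Theorem 4.6] needs a restriction on the averaging times. For $\sigma>0$ both semigroups are exponentially stable. Uniform asymptotic regularity on bounded sets therefore does not remove the bias.

**Example 5.2** (Paths are necessary) Keep $M_1$, with $\sigma=0$, and keep $\mathcal F_1$. Take $\mathcal F_2y=y$, $M_2=\partial|\cdot|$ and $\eta=\frac12$. Thus a rotation is coupled to dry friction, and again $\Gamma=\{(1,0,0)\}$. The elements of $\mathcal K$ are given by
$$p=(1-m,0,0),\qquad\lambda=\beta m/2,\qquad\nu=0,\qquad W(s)=(0,-ms,U(s)),$$
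where $U$ is $1$-Lipschitz, $U(0)=0$ and $m=2\overline U$. The terms of $\mathcal B$ containing $\lambda$ cancel, and
$$f(X,X')=\Big(\frac{\beta m}6-\kappa(1-m)\Big)(m-m')+\beta\int_0^1(1-s)\,U\,(\dot U-\dot U')\,ds .$$

Let $U(s)=\min\{s,\tau\}$ with $0<\tau<1$, so that $m=2\tau-\tau^2$. The integral then equals
$$\frac\tau2(m-m')-\int_0^\tau(1-s)(\tau-s)(1-\dot U')\,ds,$$
which is at most $\frac\tau2(m-m')$. So $X$ solves (3.5) when $\tau$ is the unique root in $(0,1)$ of
$$6\kappa(1-\tau)^2=\beta(5\tau-\tau^2).$$
By Theorem 4.6, $z_n\to((1-\tau)^2,0,0)$.

For $\kappa=3\beta/2$ we get $\tau=\frac12$, and the limit is $(\frac14,0,0)$. Restricting (3.5) to ordinary multipliers, that is, to $U(s)=ms$, would give $\kappa(1-m)=\beta m/3$ and the incorrect limit $(\frac2{11},0,0)$.

**Example 5.3** (An equilibrium step can destroy convergence) Take the semigroups of Example 5.1 with $\sigma=0$, and fix an initial point. Run [11, Algorithm 3.2] without inertia, with $\mathcal F_1=\mathcal F_2=0$, $A=B=0$, $\Phi_2=0$, $\beta_n=\gamma_n=\beta$, $t_{n,i}=t_n$, $r_{n,i}=1$ and
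$$\Phi_1\big((a,b),(a',b')\big)=g(b')-g(b).$$
We construct a strongly convex $g$, with Lipschitz derivative and minimizer $0$, for which the iterates $x_n=(a_n,b_n)$ diverge. The problem still has the unique solution $(1,0,0)$.

The equilibrium step is $(a,b)\mapsto(a,j(b))$, where $j=(I+\dot g)^{-1}$. Let $\mathcal J$ be the class of odd functions whose difference quotients lie in $[\frac14,\frac34]$. Each $j\in\mathcal J$ arises from a function $g$ of the required kind, through $\dot g=j^{-1}-I$.

For $j\in\mathcal J$, the equilibrium step and the mean are nonexpansive and fix $(1,0)$, so $\{x_n\}$ is bounded. Hence $|b_{n+1}|\le\frac34|b_n|+O(t_n)$, and $b_n\to0$. If $j(b)=\rho b$ near $0$, the iteration therefore eventually coincides with that of Example 5.1 for $\eta=1-\rho$. In that case
$$a_n\to\ell(\rho):=\frac{c(1-\rho)}{c(1-\rho)+\kappa}.$$

Let $\rho_k$ alternate between $\frac13$ and $\frac23$. Put $j_1(b)=\rho_1b$, $N_0=1$ and $\delta_0=1$. Suppose that $j_k\in\mathcal J$ is linear with slope $\rho_k$ near $0$. Choose $N_k>N_{k-1}$ such that the run with $j_k$ has $|a_{N_k}-\ell(\rho_k)|<1/k$. Then choose $0<\delta_k<\delta_{k-1}/2$ so small that $j_k$ is linear on $[-\delta_k,\delta_k]$ and was not evaluated at any nonzero point of this interval before step $N_k$.

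Let $j_{k+1}$ be the continuous odd function that equals $\rho_{k+1}b$ on $[0,\delta_k/10]$, is affine on $[\delta_k/10,\delta_k]$, and equals $j_k$ on $[\delta_k,\infty)$. The middle slope is $\frac8{27}$ or $\frac{19}{27}$, so $j_{k+1}\in\mathcal J$.

The functions $j_k$ converge to some $j\in\mathcal J$, which agrees with $j_k$ at $0$ and outside $[-\delta_k,\delta_k]$. The runs with $j$ and $j_k$ thus agree up to the index $N_k$. Since $\ell(\frac13)\ne\ell(\frac23)$, the run with $j$ diverges.

## 6 Conclusion

We studied the algorithm of [11] with zero bifunctions and zero cost operators at the scale $\alpha_n\sim\kappa t_n^2$. Under Assumption 3.1, it converges strongly for every pair of nonexpansive semigroups, and its limit is determined by the variational inequality (3.5). The algorithm stores no dual variables, yet its rescaled residuals and orbits recover the multipliers in mean square. For nonsmooth semigroups, the limit can depend on the shape of the orbit inside the vanishing averaging interval, which is why the multiplier must be a path. No regularity of the semigroups is required, whereas an equilibrium step built from a convex function with Lipschitz derivative can already prevent convergence.
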